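# Sharp Thresholds for Exact Label Recovery When Rare Items Hide an Informative Core

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large item pools often contain a core of informative items and a long tail of items that few subjects answer. Existing theory for incomplete binary latent class models shows that a short tail can be screened out, but not how long the tail may be. We answer this question for $n$ subjects in a fixed number of classes of comparable size. The core has order $n$ items, each observed order $\log n$ times, with response probabilities bounded away from zero and one. The tail has up to $n^{1+t}$ items with arbitrary profiles and expected counts below a known multiple of $\log n$. The estimator is not told which items form the core. We assign each core item an explicit visibility for each class pair. All labels can be recovered against every tail when, for every pair, the items of visibility above $t$ carry Chernoff information exceeding $\log n$ by a fixed relative margin. Strictly beyond this boundary, some tail defeats every estimator. Polynomial time suffices if, in addition, items visible from their counts alone distinguish every pair. Strictly beyond this second boundary, we construct an item pool on which sums of arbitrary functions of $cn/\log n$ items asymptotically do no better than a constant at predicting whether two given subjects share a class. In a two-class example with oracle information $1.2\log n$, the boundaries lie at tail sizes of about $n^{1.36}$ and $n^{1.47}$.

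**Keywords:** Latent class analysis; Missing data; Item screening; Exact recovery; Low-degree lower bounds

**MSC Classification:** 62H30 (primary); 62C20; 68Q17

## 1 Introduction

The items in a large pool are seldom answered equally often. A core may carry the information that separates the latent classes, while a much larger tail is answered only occasionally. Among sufficiently many rare items, some collect as many responses as a core item by chance, and some of these also appear to separate the classes. We ask how large the tail can become before the class labels can no longer be recovered.

For complete binary responses, Lyu and Gu (2026) analyze spectral clustering followed by likelihood refinement. Wang, Li and Xu (2026) treat item-specific missingness completely at random (MCAR). With order $n$ regular items, they show that exact recovery has a sharp threshold where the minimum observed Chernoff information equals $\log n$. Their Corollary 2 permits $T_n$ additional items with arbitrary profiles, observed at most one eighth as often as the core, provided that $\log(T_n+1)=o(np_n)$. Here $p_n$ is the core observation rate. When $np_n\asymp\log n$, this allows only $n^{o(1)}$ tail items. Their converse gives the item parameters to the estimator, so it cannot detect any cost of a tail.

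The closest other results concern Gaussian mixtures. Ndaoud (2022) and Chen and Yang (2021) find sharp thresholds with unknown, unstructured centers. Jin, Ke and Wang (2017), Löffler, Wein and Bandeira (2022), and Even, Giraud and Verzelen (2025) study statistical and computational limits when few features are relevant. The last paper attributes the gap to the difference between finding the relevant features before and after clustering, and the same distinction drives our results. Even (2026) establishes a gap under a common missingness rate when the number of classes grows. These gaps are located up to logarithmic factors or at the level of polynomial exponents of the signal. In our setting both transitions occur at constant multiples of $\log n$ observations per item, so the constants must be determined.

We show that the quantity governing recovery is the Chernoff information of the *visible* core items. Visibility has two terms. One measures how unusual an item's response count would be in the tail. The other is the Jensen–Shannon information between its response and the class pair. Both terms enter the statistical threshold (Theorem 1). Our efficient initializer uses only the first, and a lower bound up to degree $cn/\log n$ indicates that this restriction is necessary (Theorem 2). For two classes, both lower bounds use tails that are independent of the labels and leave the oracle information unchanged.

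The main difficulty in the upper bound is that tail profiles are arbitrary. Informative tail items can survive screening with badly estimated profiles. We prove that if many do, then far more survive a slightly weaker screen, and their signs alone classify every subject.

Section 2 introduces the model and estimator, and Section 3 presents the two thresholds. Section 4 identifies the best constant in the tail condition of Wang et al., also for sparse responses. Section 5 discusses the limitations. The appendices contain the remaining proofs.

## 2 Model, information, and estimator

### 2.1 Core and tail

Write $\lambda=\log n$. Subject $i$ has label $z_i\in[K]$, where $K\ge2$ is fixed. Item $j$ has type $\vartheta_j=(a_j,\theta_{1j},\dots,\theta_{Kj})$. Given the labels, the variables

$$
X_{ij}\sim\operatorname{Ber}(\theta_{z_ij}),\qquad \Omega_{ij}\sim\operatorname{Ber}(\pi_j),\qquad \pi_j=a_j\lambda/n,
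$$

are mutually independent. We observe $(\Omega_{ij},\Omega_{ij}X_{ij})$.

Fix $b,t>0$, positive class proportions $\alpha_k$, and a nonzero finite measure $G$ on $\mathbb T=[a_-,a_+]\times[\theta_-,1-\theta_-]^K$, where $a_->0$ and $0<\theta_-<1/2$. A sequence of labels and item parameters is *admissible* if its items split into a core $S_c$ and a tail so that the following hold.

- **A1.** The class proportions converge to $(\alpha_k)$.
- **A2.** Core types lie in $\mathbb T$, and $n^{-1}\sum_{j\in S_c}\delta_{\vartheta_j}\to G$ weakly.
- **A3.** The tail has at most $n^{1+t}$ items, with $0\le a_j\le b$ and arbitrary profiles in $[0,1]^K$.

An estimator may know $G,\boldsymbol\alpha,b,t$, but not $S_c$. *Exact recovery* means that all labels are correct up to one permutation. We write $\bar a=\max(a_+,b)$, and "whp" means with probability tending to one. The positive constants $c,C$ do not depend on $n$ and may change between occurrences.

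### 2.2 Visible information

Let $\operatorname{kl}$ denote Bernoulli Kullback–Leibler divergence. For a pair $k\ne\ell$, put $\bar\theta=(\alpha_k\theta_k+\alpha_\ell\theta_\ell)/(\alpha_k+\alpha_\ell)$. The *count visibility* and the *visibility* of a type are

$$
\begin{aligned}
v(a)&=\{a\log(a/b)-a+b\}\mathbf 1\{a>b\},\\
w_{k\ell}(\vartheta)&=v(a)+a\{\alpha_k\operatorname{kl}(\theta_k,\bar\theta)+\alpha_\ell\operatorname{kl}(\theta_\ell,\bar\theta)\}.
\end{aligned}
$$

The *decoy* of $\vartheta$ is the tail type obtained by replacing $a$ with $a'=\min(a,b)$ and both $\theta_k,\theta_\ell$ with $\bar\theta$. Summing cell divergences shows that the Kullback–Leibler divergence of a core column from its decoy is $\{w_{k\ell}(\vartheta)+o(1)\}\lambda$, uniformly on $\mathbb T$.

Define the visible Chernoff information at level $s$ by

$$
\begin{aligned}
\psi_{k\ell}(\vartheta,u)&=a\{1-\theta_k^{1-u}\theta_\ell^u-(1-\theta_k)^{1-u}(1-\theta_\ell)^u\},\\
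\mathcal C_{k\ell}(s)&=\max_{0\le u\le1}\int_{\{w_{k\ell}>s\}}\psi_{k\ell}(\vartheta,u)\,dG,\qquad
\mathcal C_*(s)=\min_{k\ne\ell}\mathcal C_{k\ell}(s).
\end{aligned}
$$

The integrand is nonnegative, so $\mathcal C_*$ is nonincreasing and right-continuous. The core's minimum observed Chernoff information, which is the benchmark of Wang et al., equals $\{\mathcal C_*(0)+o(1)\}\log n$. Finally, set

$$
t_{\rm c}=\min_{k\ne\ell}\ \operatorname*{ess\,sup}_{G}\ v(a)\mathbf 1\{\theta_k\ne\theta_\ell\}.
$$

### 2.3 Screening with a training partition

Fix tuning constants $\epsilon>0$ and $0<\tau<1/4$, and put $s_h=t+h\epsilon$. For a row set $U$, let $\lambda_U=|U|\lambda/n$. A labeling $\sigma$ of $U$ gives item $j$ the $K\times2$ table

$$
x^\sigma_{j,ry}=\lambda_U^{-1}\#\{i\in U:\sigma_i=r,\ \Omega_{ij}=1,\ X_{ij}=y\}.
$$

Fix a pair $k\ne\ell$, and let a plus sign denote summation over an index. For a nonnegative table $x$, define $\det x=x_{k1}x_{\ell0}-x_{k0}x_{\ell1}$ and

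$$
w(x)=v(x_{++})+\sum_{r\in\{k,\ell\}}x_{r+}\operatorname{kl}\!\left(\frac{x_{r1}}{x_{r+}},\frac{x_{k1}+x_{\ell1}}{x_{k+}+x_{\ell+}}\right).
$$

Empty rows contribute zero, which makes $w$ continuous. We use two screens,

$$
A=\{j:w(x_j^\sigma)>s_2\},\qquad A'=\{j:w(x_j^\sigma)>s_5\}.
$$

Let $\zeta_j=1$ if $\det x_j^\sigma\ge0$ and $\zeta_j=-1$ otherwise. Let $\widehat p_j,\widehat q_j$ be the success proportions in rows $k,\ell$ of the table, clipped to $[\tau,1-\tau]$, with value $1/2$ for an empty row. For a subject $i\notin U$, the sign score, its scale, and the likelihood score are

$$
\begin{gathered}
Y_i=\sum_{j\in A}\zeta_j\Omega_{ij}X_{ij},\qquad H=\lambda(1+|A|/n),\\
\widehat\Lambda_i=\sum_{j\in A'}\Omega_{ij}\left\{X_{ij}\log\frac{\widehat q_j}{\widehat p_j}+(1-X_{ij})\log\frac{1-\widehat q_j}{1-\widehat p_j}\right\}.
\end{gathered}
$$

### 2.4 Initialization and refinement

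We follow the initialize-and-refine strategy of Abbe and Sandon (2015), with cross-fitting as in Wang et al. Split the subjects uniformly at random into a fixed number $L\ge4$ of nearly equal folds $F_f$, and put $U_f=[n]\setminus F_f$. Each initializer labels $U_f$ using only those rows.

**Exhaustive initializer.** A *test* consists of a union $V$ of two folds other than $F_f$, a labeling $\sigma$ of $U=U_f\setminus V$, and a class pair. Rows $i,i'\in V$ *conflict* in this test if $|Y_i-Y_{i'}|>2H^{3/4}$. A labeling of $U_f$ is *feasible* if, in every test, at most $n^2\lambda^{-1/4}$ conflicting pairs share a label. Return a feasible labeling, or any labeling if none exists. This takes time $e^{O(n)}$.

**Spectral initializer.** With $U=U_f$, retain the items with $v(x_{j,++})>s_1$. This step needs no labels. Compute the best rank-$K$ approximation of the retained matrix $(\Omega_{ij}X_{ij})$, and cluster its rows by one run of $k$-means++.

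**Algorithm 1 (cross-fitted refinement with two screens).**

1. Compute initial labelings $\sigma^{(f)}$ of $U_f$. Rename their classes to maximize agreement with $\sigma^{(1)}$ on common rows.
2. For each $f$ and $k<\ell$, screen with $(U_f,\sigma^{(f)})$. Compare the two classes for each $i\in F_f$.
   - If $|A|\le n\lambda$, class $k$ wins when $\widehat\Lambda_i<0$. Otherwise $\ell$ wins.
   - If $|A|>n\lambda$, take any $f'\ne f$. Compute the medians of $Y$ over the rows of $F_f$ that $\sigma^{(f')}$ labels $k$ and $\ell$. Class $k$ wins when $Y_i$ exceeds their midpoint. Otherwise $\ell$ wins.
3. Give each subject the class that wins all its comparisons. Resolve undefined cases arbitrarily.

## 3 Recovery theory

### 3.1 Screening and initialization

Suppose that $\mathcal C_*(t)>1$. Choose $\epsilon$ and then $L$ so that

$$
\mathcal C_*(s_6)>1,\qquad (1-3/L)s_1>t. \tag{1}
$$

If $t<t_{\rm c}$, also require $s_6<t_{\rm c}$. Whp every fold has class proportions $\boldsymbol\alpha+o(1)$, and we condition on such a split. Write $x_j$ for the table under the true labels and $\mu_j=\mathbb Ex_j$.

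**Lemma 1 (screening against an arbitrary tail).** Assume A1–A3 and (1). Let $U$ be a union of at least $L-3$ folds. Let $\sigma$ be a possibly data-dependent labeling of $U$ with $o_P(n)$ errors. There are $\kappa,c_0>0$, independent of $\tau$, such that the following hold for every ordered class pair and every fixed $\eta>0$.

(i) All but $o_P(n)$ core items satisfy $\|x_j^\sigma-\mu_j\|_\infty\le\eta$. All but $o_P(n)$ core items with $w_{k\ell}(\vartheta_j)>s_6$ belong to $A'$.

(ii) All but $o_P(n)$ tail items in $A$ satisfy $\zeta_ja_j(\theta_{kj}-\theta_{\ell j})>\kappa$. Moreover, whp,

$$
\frac\lambda n\sum_{j\in A}\zeta_ja_j(\theta_{kj}-\theta_{\ell j})\ge c_0H. \tag{2}
$$

(iii) On the event $|A|\le n\lambda$, all but $o_P(n)$ tail items in $A'$ satisfy $\|x_j^\sigma-\mu_j\|_\infty\le\eta$.

**Lemma 2 (initialization).** Under A1–A3 and (1), the exhaustive initializer makes $o_P(n)$ errors up to permutation. So does the spectral initializer if $s_6<t_{\rm c}$.

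Appendix A proves both lemmas.

### 3.2 The sharp threshold for exact recovery

**Theorem 1 (visible information threshold).**

(a) Suppose $\mathcal C_*(t)>1$. Use Algorithm 1 with the exhaustive initializer, constants satisfying (1), and a sufficiently small fixed $\tau$. It achieves exact recovery whp along every admissible sequence.

(b) Suppose $\mathcal C_*(s)<1$ for some $s<t$. For every estimator there is an admissible sequence along which its probability of exact recovery tends to zero. This holds even if the estimator knows the class sizes and the unordered list of all item types.

**Proof of Theorem 1(a).** By Lemma 2, the renamed initial labelings have $o_P(n)$ errors under one common permutation. Fix $f$, condition on the rows in $U_f$ and on any initializer seed, and name the training groups by their true classes. The bounds below hold for every ordered pair, so the data-dependent renaming does not affect them.

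Suppose first that $|A|>n\lambda$, so that $H>\lambda^2$. By (2), the conditional means of $Y_i$ in classes $k$ and $\ell$ differ by at least $c_0H$. Each $Y_i$ is a sum of independent terms bounded by one, with variance at most $\bar aH$. By Bernstein's inequality, all scores in $F_f$ are within $c_0H/5$ of their class means, except with probability $2ne^{-c\lambda^2}$. Each preliminary group has a correct majority, so the two medians are equally close. The midpoint therefore separates the two classes.

Now suppose that $|A|\le n\lambda$. Let $u$ attain $\mathcal C_{k\ell}(s_6)$. Then $0<u<1$, since $\psi_{k\ell}$ vanishes at both endpoints. For a held-out subject of class $k$, Markov's inequality gives

$$
\mathbb P\{\widehat\Lambda_i\ge0\}\le\exp\Big\{-\frac\lambda n\sum_{j\in A'}\widehat\psi_j\Big\}, \tag{3}
$$

where

$$
\widehat\psi_j=a_j\left\{1-\theta_{kj}\Big(\frac{\widehat q_j}{\widehat p_j}\Big)^u-(1-\theta_{kj})\Big(\frac{1-\widehat q_j}{1-\widehat p_j}\Big)^u\right\}\ge-\frac{\bar a}\tau .
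$$

Call an item *accurate* if its two unclipped proportions are within $\tau^2$ of $\theta_{kj},\theta_{\ell j}$. Its clipped proportions are then within $2\tau$ of these values, and both $\theta_{kj}/\widehat p_j$ and $(1-\theta_{kj})/(1-\widehat p_j)$ are at most $1+2\tau$. Uniform continuity of $p^{1-u}q^u$ on $[0,1]^2$ gives

$$
\widehat\psi_j\ge\psi_{k\ell}(\vartheta_j,u)-e(\tau)
$$

for every accurate item, where $e(\tau)\to0$ as $\tau\to0$.

By Lemma 1(ii), all but $o_P(n)$ tail items in $A'$ have $a_j|\theta_{kj}-\theta_{\ell j}|>\kappa$. In particular they have $a_j>\kappa$. Parts (i) and (iii), with $\eta$ small, now show that all but $o_P(n)$ items in $A'$ are accurate. By compactness, $\psi_{k\ell}(\cdot,u)$ has a positive minimum over tail types with $a|\theta_k-\theta_\ell|\ge\kappa$. For small $\tau$, all but $o_P(n)$ tail items therefore contribute nonnegative terms to (3). Lemma 1(i) and the portmanteau theorem give

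$$
\frac1n\sum_{j\in A'}\widehat\psi_j\ge\mathcal C_{k\ell}(s_6)-G(\mathbb T)e(\tau)-o_P(1).
$$

For small $\tau$, the right side exceeds $1+c$ whp. A union bound in (3) over subjects and competitors completes the proof. ∎

**Proof of Theorem 1(b).** Choose a pair with $\mathcal C_{k\ell}(s)<1$, and fix $s<s'<s''<t$. Take any class sizes and core satisfying A1–A2, and draw the labels uniformly subject to these sizes.

Call a core item *exposed* if $w_{k\ell}(\vartheta_j)\ge s'$. Place each other core item at an independent uniform position in its own block of $M=\lfloor n^{1+t}/|S_c|\rfloor\asymp n^t$ columns, and fill the block with its decoys. This satisfies A3. Tell the estimator everything except the labels and these positions. Also give it $\lceil\delta n\rceil$ extra exposed items of a fixed type in $\mathbb T$ with $\theta_k\ne\theta_\ell$, where $\mathcal C_{k\ell}(s)+\delta a_+<1$.

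*The exposed items favor a swap.* It suffices to argue along subsequences on which the empirical measure of exposed types, divided by $n$, converges to some $G_1$. Let $\Lambda_i$ be the log likelihood ratio of class $\ell$ to class $k$ on the exposed items. For every real $u$,

$$
\lambda^{-1}\log\mathbb E_ke^{u\Lambda_i}\longrightarrow\varphi(u)=-\int\psi_{k\ell}(\vartheta,u)\,dG_1 .
$$

The function $\varphi$ is smooth and strictly convex, and it vanishes at $0$ and $1$. By the portmanteau theorem, $\min\varphi\ge-\mathcal C_{k\ell}(s)-\delta a_+>-1$. The Gärtner–Ellis theorem (Dembo and Zeitouni 1998, Theorem 2.3.6) applies to such a finite differentiable limit. Thus $\Lambda_i/\lambda$ satisfies a large deviation principle at speed $\lambda$. Its rate is the Legendre transform $\varphi^*(y)$ in class $k$ and $\varphi^*(y)-y$ in class $\ell$. Both rates are below one at zero, and they are continuous there because $\varphi'(0)<0<\varphi'(1)$. Hence, for some $c>0$,

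$$
\mathbb P_k\{\Lambda_i>c\lambda\}\ge n^{-1+c},\qquad \mathbb P_\ell\{\Lambda_i<-c\lambda\}\ge n^{-1+c}.
$$

Whp both classes contain such a row. Choose one in each class using the exposed data, and let $z'$ swap their labels. The swap raises the exposed log likelihood by more than $2c\lambda$.

*The blocks cannot undo the swap.* Consider one block and the other $n-2$ rows, whose law is the same under $z$ and $z'$. Let $\mathcal L_h$ be the core-to-decoy likelihood ratio of column $h$ on these rows. Let $h_*$ be the true position and $\omega_h$ its posterior probabilities. The variable $\log\mathcal L_{h_*}$ has mean at most $\{s'+o(1)\}\lambda$ and variance $O(\lambda)$.

We use the truncation argument familiar from sparse mixture detection (see Donoho and Jin 2004). Writing $Q$ for the all-decoy law, any guess $\widehat h$ satisfies

$$
\mathbb P\{\widehat h=h_*\}\le\mathbb P\{\mathcal L_{h_*}>n^{s''}\}+\frac{n^{s''}}M\sum_hQ\{\widehat h=h\}\le\frac C\lambda .
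$$

Taking $\widehat h$ to be a posterior draw gives $\mathbb E\sum_h\omega_h^2\le C/\lambda$.

Conditionally, the two swapped rows have densities $\sum_h\omega_hR_h$ and $\sum_h\omega_hR_h'$ relative to $Q$, under $z$ and $z'$ respectively. Here $R_h,R_h'$ are the likelihood ratios for the two cells of column $h$. Under $Q$ they have mean one and are independent across $h$. They lie between fixed positive constants and coincide when both cells are missing. Bounding Kullback–Leibler divergence by chi-square divergence, the divergence for one block is at most

$$
C\,\mathbb E\sum_h\omega_h^2\,\mathbb E_Q(R_h-R_h')^2\le\frac C\lambda\cdot\frac\lambda n .
$$

The total over all blocks is $O(1)$. The positive part of a log likelihood ratio has mean at most the divergence plus one. The blocks are also independent of the exposed data given $z$. The swap therefore lowers their log likelihood by only $O_P(1)$.

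It follows that whp the true labeling is not a posterior mode. The optimal Bayes probability of recovering the named labels thus tends to zero. Allowing permutations multiplies it by at most $K!$, and the worst case over the prior's support is no better than the average. ∎

### 3.3 The computational threshold

A function has *item degree* at most $D$ if it is a sum of arbitrary functions, each depending on at most $D$ columns. This is the coordinate degree of Kunisky (2025), with whole columns as coordinates. The class includes every degree-$D$ polynomial in a matrix obtained by screening, imputing, and reweighting each column separately.

**Theorem 2 (count visibility and computation).**

(a) If $\mathcal C_*(t)>1$ and $t<t_{\rm c}$, then Theorem 1(a) holds with the spectral initializer and $s_6<t_{\rm c}$. The estimator runs in polynomial time.

(b) If $t>t_{\rm c}$, there are $c>0$ and an almost surely admissible prior on labels and items with the following property. The variable $\chi=\mathbf 1\{z_1=z_2\}$ has fixed positive variance, and

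$$
\inf_{f:\ \text{item degree}\le cn/\log n}\mathbb E(f-\chi)^2=\operatorname{Var}(\chi)-o(1).
$$

Part (a) follows from Lemma 2 and the proof of Theorem 1(a). Appendix B proves part (b). When $t>t_{\rm c}$ and $\mathcal C_*(t)>1$, the unrestricted squared error under the same prior tends to zero by Theorem 1. Enumerating the column subsets allowed in part (b) takes time $e^{\Theta(n)}$, the same exponential scale as our exhaustive estimator.

## 4 The longest permissible tail

Wang et al. bound the tail observation probabilities by $p_n/8$. For this ratio, put

$$
c_*=\log8-7/8\approx1.204 .
$$

**Corollary 1 (best constant at logarithmic item counts).** Let $p_n=a_0\log n/n$ and $b=a_0/8$. If $t<c_*a_0$, exact recovery is possible in polynomial time for every $G$ supported on $\{a\ge a_0\}$ with $\mathcal C_*(0)>1$. If $t>c_*a_0$, there are such $G$, with $\mathcal C_*(0)$ arbitrarily large, for which the conclusion of Theorem 1(b) holds.

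In this regime the condition $\log(T_n+1)=o(np_n)$ can therefore be weakened to $\log(T_n/n)\le(c_*-\delta)np_n$ for any fixed $\delta>0$. No larger constant works for all cores. The same constant appears when responses are sparse.

**Proposition 1 (sparse responses).** Assume A1. Let the core have order $n$ items with $\pi_j=p_n\to0$ and $\theta_{kj}=\rho q_{kj}$, where $\rho\to0$ and the $q_{kj}$ lie in a fixed compact subset of $(0,\infty)$. Suppose that $\sum_j(q_{kj}-q_{\ell j})^2\ge cn$ for all $k\ne\ell$, and that the core's minimum observed Chernoff information is at least $(1+c)\log n$. Allow $T_n$ tail items with $\pi_j\le p_n/8$ and arbitrary profiles, and fix $\delta\in(0,c_*)$.

- If $\log T_n\le(c_*-\delta)np_n$, an estimator knowing $p_n$ achieves exact recovery whp against every tail.
- If $\log T_n\ge(c_*+\delta)np_n$, some tail and random item ordering make the success probability of every estimator tend to zero.

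Both proofs are in Appendix C.

For example, take two equal classes and $10n$ core items with $a=0.3$. Give half of them the profile $(0.9,0.1)$ and the others $(0.1,0.9)$, and set $b=a/8$. Then $\mathcal C_*(0)=1.2$ and $t_{\rm c}\approx0.361$. Every core item has visibility $w\approx0.472$.

| Tail size $n^{1+t}$ | Conclusion |
|---|---|
| $t<t_{\rm c}$ | Exact recovery in polynomial time |
| $t_{\rm c}<t<w$ | Exact recovery in time $e^{O(n)}$, but item degree $cn/\log n$ can fail |
| $t>w$ | Some tail makes exact recovery impossible |

Now add $\delta n$ core items with the same profiles and $a=0.4$. Since $v(0.4)>0.58$, the whole middle range becomes solvable in polynomial time, however small the fixed $\delta>0$ is. The new items carry little information, but they provide an initial partition with which the rest of the core can be found.

## 5 Discussion

Adding items cannot reduce the oracle Chernoff information. It can nevertheless destroy exact recovery, because an estimator must also find the items that carry this information. In the regime A1–A3, the worst-case loss is exactly the information in the items of visibility below $t$, away from the boundary.

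We do not settle the boundary cases $\mathcal C_*(t)\le1\le\mathcal C_*(t-)$ and $t=t_{\rm c}$. The converses concern a least favorable tail, and a particular informative tail may make recovery easier. Theorem 2(b) is unconditional for the stated class of functions. For general algorithms it is evidence of hardness, not a proof of a running-time lower bound.

## Appendix A Screening and initialization estimates

For large $n$, we have $\lambda_U\ge\lambda/5$ and at most $2n^{1+t}$ items. By a binomial tail bound, there is a constant $B$ such that whp $x_{j,++}\le B$ for every $j$. By (1),

$$
e^{-\lambda_Us_1}\le n^{-t-c}. \tag{4}
$$

### A.1 Proof of Lemma 1

**Errors in the training labels.** Fix $\eta>0$ and a set of at most $\delta n$ rows. A column has at least $\eta\lambda/10$ observed cells in this set with probability at most $(10e\bar a\delta/\eta)^{\eta\lambda/10}$. For small fixed $\delta$, this is at most $n^{-t-4}$. By independence, the probability that $n/\lambda$ or more columns do so is at most $(2n^{-3})^{n/\lambda}\le e^{-2n}$. A union bound over the $2^n$ row sets covers the set mislabeled by $\sigma$. Thus, for every $\eta>0$,

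$$
\#\{j:\|x_j^\sigma-x_j\|_1>\eta\}=o_P(n). \tag{5}
$$

**Part (i).** Chebyshev's inequality gives $\mathbb P\{\|x_j-\mu_j\|_\infty>\eta\}=O(1/\lambda)$. Also, $w(\mu_j)=w_{k\ell}(\vartheta_j)+o(1)$ uniformly. There are $O(n)$ core items, so both claims follow from (5) and the uniform continuity of $w$ on bounded sets.

**Part (ii).** Define

$$
I(x\|\mu)=\sum_{r,y}\{x_{ry}\log(x_{ry}/\mu_{ry})-x_{ry}+\mu_{ry}\}.
$$

This function is jointly lower semicontinuous. The moment generating function of the counts is bounded by its Poisson counterpart, so $\mathbb P\{x_j=x\}\le e^{-\lambda_UI(x\|\mu_j)}$. There are at most $(B\lambda+1)^{2K}$ tables with $x_{++}\le B$. By (4),

$$
\#\{j\text{ in the tail}:I(x_j\|\mu_j)\ge s_1\}=o_P(n). \tag{6}
$$

Let $\mu$ be the mean table of a tail type, with any class proportions. The chain rule for divergence gives

$$
I(x\|\mu)\ge v(x_{++})+\sum_{r\in\{k,\ell\}}x_{r+}\operatorname{kl}(x_{r1}/x_{r+},\theta_r).
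$$

Suppose that $\det x\ge0$ and $\theta_k\le\theta_\ell$. The last sum is convex in $(\theta_k,\theta_\ell)$ and vanishes at the empirical proportions. The segment from those proportions to $(\theta_k,\theta_\ell)$ meets the diagonal, on which the minimum of the sum is $w(x)-v(x_{++})$. The cases of an empty table row or $a=0$ are immediate. Hence

$$
\det x\ge0,\quad a(\theta_k-\theta_\ell)\le0\quad\Longrightarrow\quad I(x\|\mu)\ge w(x). \tag{7}
$$

There is consequently a $\kappa>0$ such that $I(x\|\mu)\ge s_1$ whenever

$$
x_{++}\le B,\quad\|x-x'\|_1\le\kappa,\quad w(x')\ge s_2,\quad\det x'\ge0,\quad a(\theta_k-\theta_\ell)\le\kappa .
$$

Otherwise, counterexamples with $\kappa\to0$ would have a limit point contradicting (7), by lower semicontinuity. The same holds with $k$ and $\ell$ exchanged. Taking $x'=x_j^\sigma$ and applying (5) and (6) proves the first claim.

By (i), for each $\eta>0$ the sign $\zeta_j$ is correct for all but $o_P(n)$ core items with $|\theta_{kj}-\theta_{\ell j}|\ge\eta$. Therefore

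$$
\sum_{j\in A}\zeta_ja_j(\theta_{kj}-\theta_{\ell j})\ge n\int_{\{w_{k\ell}>s_6\}}a|\theta_k-\theta_\ell|\,dG+\kappa|A\setminus S_c|-o_P(n).
$$

The integral is positive by (1), and $|S_c|=O(n)$. This proves (2).

**Part (iii).** We first show that, uniformly over tail items,

$$
\mathbb P\{x_{j,++}\le B,\ w(x_j)>s_4,\ \|x_j-\mu_j\|_\infty>\eta\}\le n^{-c}\,\mathbb P\{w(x_j)>s_3\}, \tag{8}
$$

where $c>0$ depends on $\eta$. On the event on the left, some unnormalized count $N$ differs from its mean $\bar N\le b\lambda_U$ by more than $\eta\lambda_U$. Move this count $\lfloor\eta'\lambda_U\rfloor$ steps toward its mean. Choose $\eta'\le\eta/4$ so small that $w$ changes by less than $\epsilon$.

In the multinomial law, raising a count from $N$ to $N+1$ multiplies the probability by $\{1+o(1)\}\bar N/(N+1)$, uniformly while all counts are $O(\lambda)$. Throughout our move, the count stays at least $\eta\lambda_U/2$ from its mean. Each step therefore multiplies the probability by at least $1+\eta/(3b)$, and the whole move multiplies it by at least $n^c$. There are $4K$ choices of count and direction, and each defines an injective translation. This proves (8).

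Put $M_U=\sum_{j\notin S_c}\mathbb P\{w(x_j)>s_3\}$, and consider two cases.

- If $M_U\le4n\lambda$, the expected number of tail items satisfying the left side of (8) is $o(n)$. Equation (5) and uniform continuity give (iii), since $\eta$ is arbitrary.
- If $M_U>4n\lambda$, independence shows that whp more than $2n\lambda$ tail items have $w(x_j)>s_3$. By (5), all but $o_P(n)$ of them lie in $A$. The event $|A|\le n\lambda$ then has vanishing probability. ∎

### A.2 Proof of Lemma 2

Call a pair of rows *merged* if they have different true classes and the same estimated label. It suffices to show that there are $o_P(n^2)$ merged pairs. Indeed, the most frequent label in each true class covers at least $cn$ rows. These $K$ labels must then be distinct, and every row with a label other than that of its class belongs to at least $cn$ merged pairs.

**Exhaustive initializer.** Fix a test and condition on its training rows. Call a row of $V$ an *outlier* if $Y_i$ is more than $H^{3/4}$ from its class mean. By Bernstein's inequality, rows are independently outliers with probability at most $2e^{-c\sqrt\lambda}$. The probability of at least $n\lambda^{-1/4}$ outliers is at most

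$$
2^n(2e^{-c\sqrt\lambda})^{n\lambda^{-1/4}}\le e^{-cn\lambda^{1/4}/2}.
$$

There are $O(K^n)$ tests, so whp each has fewer than $n\lambda^{-1/4}$ outliers. A conflicting pair within one true class contains an outlier. Thus the true labeling is feasible.

The tests include those with the true training labels. In these, (2) gives a difference of class means of at least $c_0H>4H^{3/4}$. Every pair of non-outliers from classes $k$ and $\ell$ therefore conflicts. Every pair of rows of $U_f$ lies in some $V$, so every feasible labeling has $O(n^2\lambda^{-1/4})$ merged pairs.

**Spectral initializer.** Let $\mathbf Y$ be the retained matrix. Let $\mathbf P$ have entries $\pi_j\theta_{z_ij}$ on retained core columns and zero on retained tail columns.

We use the following bound (Bandeira and van Handel 2016, Corollary 3.12 and Remark 3.13). Suppose a symmetric $N\times N$ matrix has independent centered upper-triangular entries bounded by one, with row variance sums at most $\varsigma^2$. Then its norm exceeds $C\varsigma+y$ with probability at most $Ne^{-y^2/C}$. Apply this to the symmetric dilation of the centered matrix on all core columns. It shows that the core part of $\mathbf Y-\mathbf P$ has norm $O(\sqrt\lambda)$ whp.

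By a Chernoff bound and (4), a tail item is retained with probability at most $n^{-t-c}$. Fix a row, and count the retained tail items with $x_{j,++}\le B$ that are observed in it. This is a sum of independent indicators. By exchangeability of the mask, its mean is at most $B\lambda n^{-c}$. It reaches a large constant $r$ with probability at most $(B\lambda n^{-c})^r\le n^{-2}$. Thus whp the tail part of $\mathbf Y$ has bounded row sums and column sums $O(\lambda)$. It follows that $\|\mathbf Y-\mathbf P\|=O(\sqrt\lambda)$ whp.

All but $o_P(n)$ core items with $v(a_j)>s_6$ are retained. Since $s_6<t_{\rm c}$, rows of $\mathbf P$ from different classes are whp at distance at least $\Delta$, where $\Delta^2=c\lambda^2/n$.

The rest is the center-separation argument of Löffler, Zhang and Zhou (2021). The rank-$K$ approximation $\widehat{\mathbf P}$ satisfies $\|\widehat{\mathbf P}-\mathbf P\|_F^2\le8K\|\mathbf Y-\mathbf P\|^2$. The expected $k$-means++ cost is at most $8(\log K+2)$ times the optimum (Arthur and Vassilvitskii 2007). The matrix of fitted centers is therefore within squared Frobenius distance $O_P(\lambda)$ of $\mathbf P$. Only $O_P(n/\lambda)$ rows have a fitted center more than $\Delta/3$ from their true center, and every merged pair contains such a row. ∎

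## Appendix B Proof of the degree lower bound

We compare the item model with a Gaussian tensor model, reveal its low-order tensors, and bound cumulants for the rest. Kunisky (2025) relates coordinate degree to Gaussian models in testing problems. Li (2026) uses cumulants conditional on an auxiliary observation, and Fu, Jones, Sohn and Wein (2026) reach degree $o(n)$ in their study of approximate message passing. The only low-degree result that we import is the bound of Schramm and Wein stated below.

### B.1 A bound from overlap moments

**Lemma 3.** Let $Z=\Psi+N$, where $\Psi$ is a bounded random vector and $N$ is an independent standard Gaussian vector. Let $\chi\in[0,1]$ be a function of $\Psi$, and let $\Psi'$ be an independent copy of $\Psi$. Suppose $\mathbb E|\langle\Psi,\Psi'\rangle|^d\le\gamma^{2d}$ for $1\le d\le D$. Then every polynomial $f$ of degree at most $D$ satisfies

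$$
\mathbb E\{f(Z)-\chi\}^2\ge\operatorname{Var}(\chi)-\sum_{d=1}^D(9D\gamma^2)^d .
$$

*Proof.* In tensor notation, Theorem 2.2 and Fact 1.1 of Schramm and Wein (2022) bound the risk below by $\mathbb E\chi^2-\sum_{d=0}^D\|\mathcal K_d\|^2/d!$. The cumulant tensors are defined by

$$
\mathcal K_d=\mathbb E(\chi\Psi^{\otimes d})-\sum_{E\subsetneq[d]}\mathcal K_{|E|}\otimes\mathbb E\Psi^{\otimes(d-|E|)},
$$

where the first factor occupies the positions in $E$, and $\mathcal K_0=\mathbb E\chi$. By hypothesis, both $\mathbb E\Psi^{\otimes d}$ and $\mathbb E(\chi\Psi^{\otimes d})$ have Euclidean norm at most $\gamma^d$. Induction gives $\|\mathcal K_d\|\le d!(3\gamma)^d$, because for $d\ge1$,

$$
1+\sum_{e<d}\binom de e!\,3^e\le1+d!\,3^d\{\exp(1/3)-1\}\le d!\,3^d .
$$

Finally, $d!\le D^d$. ∎

### B.2 Proof of Theorem 2(b)

**The prior.** Choose a pair $k,\ell$ attaining $t_{\rm c}$, and put $\beta=\alpha_k/(\alpha_k+\alpha_\ell)$. Let $V$ consist of the first $\lfloor(\alpha_k+\alpha_\ell)n\rfloor$ subjects. Label them independently $k$ with probability $\beta$ and $\ell$ otherwise. Give the other subjects fixed labels in the remaining classes, in proportions consistent with A1. For $i\in V$, set

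$$
\xi_i=\frac{\mathbf 1\{z_i=k\}-\beta}{\sqrt{\beta(1-\beta)}},
$$

and let the constant $\Xi$ bound $|\xi_i|$.

For each of $J=\lfloor n^{1+t}\rfloor$ items, independently draw $\vartheta_j\sim G/G(\mathbb T)$. With probability $\nu=G(\mathbb T)n/J$, the item is a core item of this type. Otherwise it is the decoy of $\vartheta_j$. Bernstein's inequality and the Borel–Cantelli lemma show that this prior is almost surely admissible. Write $P_{j,z}$ and $Q_j$ for the core and decoy column laws. The latter does not depend on $\xi$.

**Revealing heavy core columns.** In this proof put $\varepsilon=\min\{1/2,(t-t_{\rm c})/3\}$, and choose $\delta>0$ with $\delta\log\max(1,a_+/b)\le\varepsilon$. Let $a_j$ be the rate in the drawn type $\vartheta_j$. Call column $j$ *heavy* if it has more than $(a_j+\delta)\lambda$ observed cells, and *light* otherwise.

Let $\mathcal I_0$ reveal all drawn types, the positions and contents of the heavy core columns, and the labels on the set $\mathcal R$ of rows observed in those columns. Binomial tail bounds give $\mathbb E|\mathcal R|\le n^{1-c}$. The set $\mathcal R$ is exchangeable and independent of the labels. Given $\mathcal I_0$, the labels outside $\mathcal R$ keep their prior law. Given also $z$, the unrevealed columns are independent with laws

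$$
\widetilde P_{j,z}=c_j\{(1-\nu)Q_j+\nu\mathbf 1_{\rm light}P_{j,z}\}\ge Q_j/2 .
$$

For large $n$, the normalizers $c_j$ lie in $[1,2]$, and they do not depend on $z$.

**Passing to Gaussian observations.** Fix $\mathcal I_0$ and a function $f$ of item degree at most $D$. Let $e_j$ be the vector of an orthonormal basis of mean-zero functions in $L^2(Q_j)$. Then $f$ is a polynomial of degree at most $D$ in the vectors $e_j$, and it is affine in each one.

Since $\widetilde P_{j,z}\ge Q_j/2$ and variance is a minimum of mean squared deviations, $e_j$ has covariance at least $\mathrm{Id}/2$ given $z$. Replace the $e_j$, one at a time, by independent Gaussian vectors with the same conditional means and covariance $\mathrm{Id}/2$. Because $f$ is affine in the replaced vector, no replacement increases $\mathbb E(f-\chi)^2$.

To compute the means, let $\mathcal M_j$ be the core-to-decoy likelihood ratio of the mask. Put $\phi_j(y)=(y-\bar\theta_j)/\{\bar\theta_j(1-\bar\theta_j)\}^{1/2}$. Then

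$$
\frac{dP_{j,z}}{dQ_j}=\mathcal M_j\prod_{i\in V}\{1+\gamma_j\xi_i\Omega_{ij}\phi_j(X_{ij})\},\qquad
\gamma_j=(\theta_{kj}-\theta_{\ell j})\sqrt{\frac{\beta(1-\beta)}{\bar\theta_j(1-\bar\theta_j)}} .
$$

The number $\gamma_j$ is a correlation, so $|\gamma_j|\le1$. The part of $d\widetilde P_{j,z}/dQ_j$ that depends on $\xi$ is $\sum_{\varnothing\ne E\subseteq V}\xi^Eg_{j,E}$, where $\xi^E=\prod_{i\in E}\xi_i$ and

$$
g_{j,E}=c_j\nu\mathbf 1_{\rm light}\mathcal M_j\prod_{i\in E}\gamma_j\Omega_{ij}\phi_j(X_{ij}).
$$

Conditioning on the mask shows that these functions are centered and mutually orthogonal under $Q_j$.

If $\gamma_j\ne0$, then almost surely $v(a_j)\le t_{\rm c}$. On light columns this gives

$$
\mathcal M_j\le n^{v(a_j)+\delta\log(a_j/a_j')+o(1)}\le n^{t-2\varepsilon+o(1)}.
$$

Bound one factor $\mathcal M_j$ in $g_{j,E}^2$ in this way, and use the other to change the law of the mask. We obtain

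$$
2\sum_j\|g_{j,E}\|_{Q_j}^2\le8J\nu^2n^{t-2\varepsilon+o(1)}(a_+\lambda/n)^{|E|}\le n^{1-\varepsilon}(a_+\lambda/n)^{|E|}. \tag{9}
$$

Now consider the tensor observation $Z=\Psi(\xi)+N$, with independent standard Gaussian noise and

$$
\Psi(\xi)=\bigoplus_{r=1}^{|V|}\left\{\frac{n^{1-\varepsilon}(a_+\lambda/n)^r}{r!}\right\}^{1/2}\xi^{\otimes r}.
$$

The monomial $\xi^E$ occupies $|E|!$ coordinates of the tensor of order $|E|$. Their squared coefficients sum to the right side of (9). By orthogonality, the signal in our Gaussian model, scaled to unit noise, is therefore a constant vector plus $\Gamma\Psi(\xi)$ for a linear contraction $\Gamma$. That model can be simulated from $\Gamma Z$ by adding the constant and independent Gaussian noise. Averaging over the added noise increases neither degree nor risk. It remains to bound the risk of degree-$D$ polynomials in $Z$ whose coefficients depend on $\mathcal I_0$.

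**The low-order tensors.** Put $C_1=a_+\Xi^2$ and $r_0=\lceil\delta_1\lambda\rceil$. Let $\Psi^-,Z^-$ collect the orders $r\le r_0$, and let $\Psi^+,Z^+$ collect the others. For small fixed $\delta_1>0$,

$$
\|\Psi^-\|^2\le n^{1-\varepsilon}\sum_{r\le r_0}\frac{(C_1\lambda)^r}{r!}\le n^{1-\varepsilon}\Big(\frac{eC_1\lambda}{r_0}\Big)^{r_0}\le n^{1-\varepsilon/2}. \tag{10}
$$

Reveal $\mathcal I=(\mathcal I_0,Z^-)$. We have $\|\xi^{\otimes r}-\xi'^{\otimes r}\|\le r\|\xi-\xi'\|(\Xi\sqrt n)^{r-1}$. Hence changing $z_1,z_2$ moves $\Psi^-$ by squared distance at most $8r_0^2n^{-\varepsilon/2}=o(1)$. Even given all other labels, this changes the law of $Z^-$ by $o(1)$ in total variation. Since $1,2\notin\mathcal R$ whp,

$$
\mathbb E\operatorname{Var}(\chi\mid\mathcal I)=\operatorname{Var}(\chi)-o(1). \tag{11}
$$

By (10), the mutual information between $\xi$ and $\mathcal I$ is at most $\mathbb E|\mathcal R|\log2+n^{1-\varepsilon/2}/2=o(n)$. Let $\mathcal E$ be the event that the posterior-to-prior probability ratio at the true $\xi$ is at most $e^{c_1n}$. Markov's inequality, applied to the positive part of the log ratio, gives $\mathbb P(\mathcal E)\to1$ for every fixed $c_1>0$.

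**The high-order tensors.** For two label vectors, put $q=\langle\xi,\xi'\rangle/n$. Then $|q|\le\Xi^2$ and

$$
|\langle\Psi^+(\xi),\Psi^+(\xi')\rangle|\le n\sum_{r>r_0}\frac{(a_+\lambda|q|)^r}{r!}\le n^{1+C_1}(|q|/\Xi^2)^{r_0}.
$$

Choose a fixed $q_0>0$ so that this is at most $n^{-2}$ when $|q|\le q_0$. Set $c_1=q_0^2/(8\Xi^4)$.

Fix $\mathcal I$ with $\mathbb P(\mathcal E\mid\mathcal I)\ge1/2$, and draw $\xi,\xi'$ independently from the posterior conditioned on $\mathcal E$. Each has density at most $2e^{c_1n}$ relative to the prior. Under the prior, Hoeffding's inequality bounds the probability of $|q|>q_0$ by $2e^{-4c_1n}$. For our two draws it is therefore at most $8e^{-2c_1n}$. Consequently,

$$
\mathbb E|\langle\Psi^+(\xi),\Psi^+(\xi')\rangle|^d\le n^{-2d}+8e^{-2c_1n}n^{(1+C_1)d}\le(3/n)^{2d}
$$

for all $1\le d\le D=\lfloor cn/\lambda\rfloor$, where $c=2c_1/(3+C_1)$.

The noise in $Z^+$ is independent of $(\xi,\mathcal I)$, and $\Psi^+$ determines $\chi$. Lemma 3 applies conditionally and gives

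$$
\mathbb E\{(f-\chi)^2\mid\mathcal I,\mathcal E\}\ge\operatorname{Var}(\chi\mid\mathcal I,\mathcal E)-O(1/n).
$$

Since $\chi$ is binary, conditioning on $\mathcal E$ changes its conditional variance by at most $\mathbb P(\mathcal E^c\mid\mathcal I)$. Averaging and using (11) proves the lower bound, uniformly in $f$. The constant function $\mathbb E\chi$ gives the matching upper bound. ∎

## Appendix C Proofs of the tail-size results

### C.1 Proof of Corollary 1

We have $v(a)\ge v(a_0)=c_*a_0$ for $a\ge a_0$. If $t<c_*a_0$, then $\mathcal C_*(t)=\mathcal C_*(0)>1$ and $t<t_{\rm c}$, so Theorem 2(a) applies.

If $t>c_*a_0$, choose a single type with $a=a_0$ and distinct response probabilities so close to $1/2$ that every $w_{k\ell}<t$. Let $G$ be a multiple of the point mass at this type. Increasing the multiple makes $\mathcal C_*(0)$ arbitrarily large, while $\mathcal C_*(s)=0$ for some $s<t$. Theorem 1(b) applies. ∎

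### C.2 Proof of Proposition 1

Under the stated core conditions, Wang et al. (2026, Proposition 3 and Corollary 1) show that the Chernoff information has order $np_n\rho$, and that their estimator achieves exact recovery whp from the core alone. In particular, $np_n/\log n\to\infty$.

For the first claim, retain the items with at least $(1-\delta')np_n$ observed responses. A core item is lost with probability at most $e^{-cnp_n}$. For small $\delta'$, a tail item is retained with probability at most $e^{-(c_*-\delta/2)np_n}$. Whp the retained set is exactly the core, and their estimator applies.

For the second claim, place each core item uniformly in its own block of $M=\lfloor T_n/|S_c|\rfloor$ columns. Fill the block of item $j$ with items of observation probability $p_n/8$ and response probability $\theta_{1j}$ in every class. Let $\mathcal L$ be the likelihood ratio of a core column to such a column. Under the core law, $\log\mathcal L$ is a sum of independent bounded terms, with mean $\{c_*+o(1)\}np_n$ and variance $O(np_n)$.

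Put $\Upsilon=e^{(c_*+\delta/2)np_n}$. Bernstein's inequality gives $\mathbb P\{\mathcal L>\Upsilon\}\le e^{-cnp_n}$. The block has density $M^{-1}\sum_h\mathcal L_h$ relative to a block containing only tail items. Truncating each term at $\Upsilon$ bounds the total variation distance between the two by

$$
\mathbb P\{\mathcal L>\Upsilon\}+\sqrt{\Upsilon/M}\le2e^{-cnp_n}.
$$

Summing over the $O(n)$ blocks shows that the data are within $o(1)$ in total variation of a law that does not depend on the labels. Under uniformly distributed labels with the given class sizes, every estimator therefore has vanishing success probability. ∎
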